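# Parameter scaling separates direct from inverse secant updates of nonsquare matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsquare least-change secant updates of Bourji and Walker depend on the unit in which the parameter is measured. We study the effect of this unit when a $C^3$ solution branch with nonsingular $F_x$ is followed from an exact start, with equal steps $h$ in a scalar parameter and one function evaluation per step. If the parameter is multiplied by $\omega h$, with $\omega$ a large constant, then the second Broyden update and its structured Frobenius-norm analogues have maximum error $O(h^2)$, the order of Newton's method. This uses a safeguard against singularity, which acts a bounded number of times and costs no evaluations. No scaling achieves this for the direct updates. Under an explicit instability condition, their root-mean-square error is at least of order $h^{3/2}$ for almost every small displacement of the branch. On one scalar example, with no safeguard, the rescaled second Broyden update has maximum error $O(h^2)$, while the first has maximum error at least of order $h$ under every scaling.

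**Key words.** least-change secant updates, Broyden's methods, parameter-dependent systems, continuation, order of accuracy

**AMS subject classifications.** 65H10, 65H20

## 1. Introduction.

Continuation methods and implicit time stepping require solutions of a system $F(x,\lambda)=0$, $F:\mathbf R^n\times\mathbf R\to\mathbf R^n$, at many closely spaced parameter values. Suppose that a branch of solutions $x=\phi(\lambda)$ is wanted at $\lambda_k=kh$, $0\le k\le N=1/h$, and that $F$ is to be evaluated only once at each $\lambda_k$. Write $F_k=F(x_k,\lambda_k)$, $s_k=x_{k+1}-x_k$, and $y_k=F_{k+1}-F_k$. Bourji and Walker [5] consider a *direct* and an *inverse* iteration, which here take the forms

$$s_k=-B_k^{-1}(F_k+hC_k),\tag{1.1}$$

$$s_k=-K_kF_k+hL_k.\tag{1.2}$$

The matrix $[B_k,C_k]$ approximates $[F_x,F_\lambda]$, and $[K_k,L_k]$ approximates $[F_x^{-1},-F_x^{-1}F_\lambda]$. With exact derivatives both iterations are Newton's method, whose error is $-\frac12h^2\phi''(\lambda_k)+O(h^3)$ by Taylor's theorem.

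In [5] the matrices are maintained by least-change secant updates. For a scalar parameter, the extensions given there of the first ("good") and second ("bad") Broyden updates are the case $\epsilon=1$ of

$$[B_+,C_+]=[B,C]+\frac{(y-Bs-hC)\,[s^T,\epsilon^2h]}{s^Ts+\epsilon^2h^2},\tag{1.3}$$

$$[K_+,L_+]=[K,L]+\frac{(s-Ky-hL)\,[y^T,\epsilon^2h]}{y^Ty+\epsilon^2h^2}.\tag{1.4}$$

Each denominator adds quantities measured in different units. The weight $\epsilon$ is what appears when $\epsilon\lambda$ is used as the parameter in place of $\lambda$. We ask: *how should the parameter be scaled, and can any scaling recover the accuracy of Newton's method?* The local theory of [5] cannot decide this, since it reaches the same conclusions for both kinds of update and for every fixed norm.

The answer differs for the two kinds, and it favors the update that is usually thought inferior. The table gives the orders of the errors over the whole branch.

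| Iteration | Maximum error | Root-mean-square error |
|---|---|---|
| Newton | $O(h^2)$ | $O(h^2)$ |
| inverse, $\epsilon=\omega h$ | $O(h^2)$ | $O(h^2)$ |
| inverse, $\omega h\le\epsilon\le1$ | $O(\epsilon h)$ | $O(h^2+\epsilon h^{3/2})$ |
| direct, any $\epsilon$ | can be $\ge ch$ | can be $\ge ch^{3/2}$ |

The upper bounds for the inverse iteration are proved in §3. They hold, with a safeguard and a sufficiently large constant $\omega$, on every $C^3$ branch along which $F_x$ is nonsingular. The Jacobian may vary by any amount along the branch, and it is evaluated only at $\lambda=0$. In §4 we give an instability condition under which the root-mean-square lower bound is typical. In §5 we give an example on which both lower bounds hold for all weights at once. These two sections also show that the third row of the table is sharp.

The following heuristic explains the difference. A direct update responds to the direction of $(s,\epsilon h)$. Since $s$ contains the motion $h\phi'$ along the branch, an error much smaller than $h$ hardly changes this direction, whatever $\epsilon$ is. An inverse update responds to the direction of $(y,\epsilon h)$. Motion along the branch contributes nothing to $y$, so $\epsilon h$ sets the size at which an error is noticed.

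The closest earlier work, besides [5], is the local convergence theory for underdetermined systems of Walker and Watson [18] and Martínez [15], and the use of the first update in predictor-corrector methods by Georg [9] and Allgower and Georg [1, Chap. 7]. For square systems, Lin, Ye, and Zhang [14] prove local rates of the form $(c/\sqrt k)^k$ for both Broyden updates, with different constants; see Griewank [12] for the history of the comparison. The second update has done well in experiments on stiff differential equations (see [6] and the remarks in [5]) and in interior point methods, where Gondzio and Sobral [10] analyze it in alternation with Newton steps. Tracking errors $O(h^2)$ are known in time-varying strongly convex optimization, where a contractive solver is available in advance [3]. They can also be had by occasionally reevaluating the Jacobian. We know of no earlier result that obtains this order on a general regular branch by updating alone, or that separates the two Broyden updates by their order of accuracy.

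Several ideas in the proofs are borrowed. Bounding a sum of squared secant errors by the decrease of a Frobenius norm is due to Broyden, Dennis, and Moré [7]. It was used globally for linear systems by Moré and Trangenstein [16], and a parallel argument underlies the adaptive control theory of Goodwin, Ramadge, and Caines [11]. Steps taken in order to improve the matrix go back to Powell [17]. The instability in §4 is related to bursting in adaptive control [2], and we analyze it with a standard invariant cone argument. The main new device is the corrected error matrix (3.5).

We use $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For $\phi$, its derivatives, and the matrix $H$ below, a subscript $k$ denotes evaluation at $\lambda_k$.

## 2. Weighted least-change updates.

We assume the following throughout.

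BRANCH HYPOTHESIS. *The curve $\phi:[0,1]\to\mathbf R^n$ is $C^3$, and $F$ is $C^3$ near its graph. For every $\lambda\in[0,1]$, $F(\phi(\lambda),\lambda)=0$ and $J(\lambda)=F_x(\phi(\lambda),\lambda)$ is nonsingular.*

Set $H=J^{-1}$. There are $a\ge1$ and $\rho>0$ such that $|J|,|H|\le a$ and such that, for $|e|\le\rho$, the residual $F=F(\phi(\lambda)+e,\lambda)$ satisfies

$$a^{-1}|e|\le|F|\le a|e|,\qquad e=H(\lambda)F+O(|F|^2).\tag{2.1}$$

We measure the errors $e_k=x_k-\phi_k$ by

$$\mathcal E_\infty=\max_{1\le k\le N}|e_k|,\qquad \mathcal E_2=\Big(h\sum_{k=1}^N|e_k|^2\Big)^{1/2}.$$

Both are taken to be infinite if the iteration breaks down. An *exact start* means $x_0=\phi(0)$ together with $[B_0,C_0]=F'(x_0,0)$ or $[K_0,L_0]=[H(0),\phi'(0)]$.

Let $\mathbf A\subseteq\mathbf R^{n\times n}$ be an affine subspace describing the structure imposed on the square block. We assume that it contains every $J(\lambda)$ in the direct case and every $H(\lambda)$ in the inverse case. Let $\mathbf S$ be its parallel subspace and $P$ the orthogonal projection onto $\mathbf S$. The updates considered here make the least change, in the norm

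$$\|[M,q]\|_\epsilon^2=\|M\|^2+\epsilon^{-2}|q|^2,$$

that keeps the square block in $\mathbf A$ and enforces the secant equation

$$B_{k+1}s_k+hC_{k+1}=y_k\qquad\text{or}\qquad K_{k+1}y_k+hL_{k+1}=s_k.\tag{2.2}$$

These are instances of Definitions 2.1 and 2.2 of [5]. The choice $\mathbf A=\mathbf R^{n\times n}$ gives (1.3) and (1.4). Symmetric matrices give the Powell symmetric Broyden and Greenstadt updates, and a sparsity pattern gives the sparse Broyden update.

For $v\in\mathbf R^n$, define the matrix $\Phi(v)$ by $\Phi(v)\xi=P(\xi v^T)v$. Since $\tilde\xi^T\Phi(v)\xi=\langle P(\tilde\xi v^T),P(\xi v^T)\rangle$, it is symmetric and positive semidefinite, with $|\Phi(v)|\le|v|^2$. The next formula is the weighted analogue of one in [8].

LEMMA 2.1. *The solution $[M,q]\in\mathbf S\times\mathbf R^n$ of $Mv+hq=r$ with least $\|\cdot\|_\epsilon$-norm is $[P(\xi v^T),\epsilon^2h\xi]$, where $(\Phi(v)+\epsilon^2h^2I)\xi=r$.*

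*Proof.* This matrix solves the equation. Its weighted inner product with any $[M,q]\in\mathbf S\times\mathbf R^n$ is $\xi^T(Mv+hq)$, so it is orthogonal to all solutions of the homogeneous equation. □

We also record an identity common to both iterations. Combining (1.1) or (1.2) with the secant equation of the preceding step gives, for $1\le k<N$,

$$e_{k+1}-2e_k+e_{k-1}=-K_k(2F_k-F_{k-1})-(\phi_{k+1}-2\phi_k+\phi_{k-1}),\tag{2.3}$$

where $K_k=B_k^{-1}$ in the direct case.

## 3. A global error analysis for inverse updates.

A nearly singular $K_k$ can fail to react to part of the residual. We guard against this as follows.

ALGORITHM 3.1. Given $\epsilon>0$, $\sigma>0$, $x_0$, and $[K_0,L_0]$, for $k=0,\dots,N-1$, do:

1. If the least singular value of $K_k$ is at least $\sigma$, take the *ordinary step* (1.2). Otherwise choose a unit vector $u$ with $|K_k^Tu|<\sigma$ and take the *special step* $s_k=\epsilon hu+hL_k$.
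2. Evaluate $F_{k+1}$ and make the inverse update of §2.

Both kinds of step advance the parameter by $h$ and use one value of $F$.

THEOREM 3.2. *Let the branch hypothesis hold with $H(\lambda)\in\mathbf A$ for all $\lambda$, and let $\Theta\ge0$. There is a $\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0]$, there are constants $\omega$ and $c$ with the following property. If $\omega h\le\epsilon\le1$, $x_0=\phi(0)$, $K_0\in\mathbf A$, and*

$$\|[K_0-H(0),\,L_0-\phi'(0)]\|_\epsilon\le\Theta,$$

*then Algorithm 3.1 is well defined, takes at most $c$ special steps, and satisfies*

$$\mathcal E_\infty\le c\,\epsilon h,\qquad \mathcal E_2\le c\,(h^2+\epsilon h^{3/2}),\tag{3.1}$$

$$\|K_k-H_k\|\le\Theta+\int_0^{\lambda_k}\|H'\|\,d\lambda+c\,(h/\epsilon)^{1/2},\qquad 0\le k\le N.\tag{3.2}$$

*In particular, $\mathcal E_\infty=O(h^2)$ for $\epsilon=\omega h$, and $\mathcal E_2=O(h^2)$ for $\epsilon=h^{1/2}$.*

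*Remark.* The usual bounded deterioration argument does not give this. In the norm $\|\cdot\|_\epsilon$, the target $[H,\phi']$ travels a distance of order $1/\epsilon$, which is unbounded as $h\to0$. We compare $[K_k,L_k]$ instead with a target that is corrected for the curvature of the branch and depends on the current residual. The constants obtained are very large, and the theorem should be read as an asymptotic statement.

*Proof.* Put $\delta=\epsilon h$ and $\beta=h/\epsilon$, so that $\delta\le h\le\beta\le1/\omega$. Define

$$V=\Theta+\int_0^1\|H'\|\,d\lambda+1,\qquad b=a(V+2),\qquad \sigma_0=\frac1{2b},$$

$$\Gamma=2a(a+V+1),\qquad \ell=32V^2/\sigma^2,\qquad R=\Gamma^\ell.$$

Constants in $O(\cdot)$ may depend on $F$, $\Theta$, and $\sigma$, and hence on $R$. They do not depend on $\omega$, $h$, $\epsilon$, or the step index. We choose $\omega$ last, so large that the finitely many smallness conditions on $\beta$ below hold.

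Introduce the scaled quantities

$$f_k=F_k/\delta,\quad v_k=f_{k+1}-f_k,\quad u_k=(s_k-hL_k)/\delta,\quad r_k=u_k-K_kv_k.$$

At an ordinary step $u_k=-K_kf_k$ and $r_k=-K_kf_{k+1}$. At a special step $u_k$ is the chosen unit vector. By Lemma 2.1,

$$K_{k+1}=K_k+P(\xi_kv_k^T),\qquad L_{k+1}=L_k+\epsilon\xi_k,\qquad (I+\Phi(v_k))\xi_k=r_k.\tag{3.3}$$

Set $d_k=\beta\phi_k''$ and $\zeta_k=\xi_k-d_k$, and define

$$\Delta_k=[P(\zeta_kv_k^T),\,\zeta_k],\qquad D_k=\|\Delta_k\|.\tag{3.4}$$

The corrected error matrix is

$$Z_k=[K_k-H_k-P(d_kf_k^T),\ p_k],\qquad p_k=\frac{L_k-\phi_k'}\epsilon+\frac{d_k}2.\tag{3.5}$$

Its square block lies in $\mathbf S$. Taylor's theorem gives

$$\begin{aligned}\delta^{-1}(hL_k-\phi_{k+1}+\phi_k)&=p_k-d_k+O(\beta h),\\ \delta^{-1}(hL_{k+1}-\phi_{k+1}+\phi_k)&=p_{k+1}+O(\beta h).\end{aligned}\tag{3.6}$$

Finally, let $W_k=(\|Z_k\|^2+\frac12\sum_{j<k}D_j^2)^{1/2}$ and $\bar v_k=(v_k,1)\in\mathbf R^{n+1}$.

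We prove by induction on $k$ that

$$|e_j|\le\rho,\qquad |f_j|\le R,\qquad W_j\le V\qquad(0\le j\le k).\tag{3.7}$$

This holds for $k=0$, since $f_0=0$ and $W_0\le\Theta+O(\beta)$. Assume it for some $k<N$. In the four steps below, $0\le j\le k$.

*Step 1. The residual grows by at most a fixed factor.* From (3.5) and (3.7), $|K_j|\le a+V+1$. From (3.6),

$$(e_{j+1}-e_j)/\delta=u_j+p_j+O(\beta).\tag{3.8}$$

For either kind of step it follows that $|e_{j+1}|\le2(a+V+1)\delta\max\{1,|f_j|\}\le\rho$. By (2.1),

$$|f_{j+1}|\le\Gamma\max\{1,|f_j|\}.\tag{3.9}$$

Thus $f_{j+1}$ and $v_j$ are $O(1)$. The second part of (2.1) now gives

$$(e_{j+1}-e_j)/\delta=H_{j+1}v_j+O(h).\tag{3.10}$$

*Step 2. Special steps and growth both force a large $D_j$.* By (3.3), $r_j=\Delta_j\bar v_j+d_j+\Phi(v_j)d_j$. Hence

$$|r_j-d_j|\le D_j(1+|v_j|)+O(\beta|v_j|).\tag{3.11}$$

If step $j$ is special, then (3.8) and (3.10) give $|v_j|\le b$, and so

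$$|r_j|\ge u_j^Tr_j\ge1-\sigma b\ge\tfrac12.$$

By (3.11), $D_j(1+b)\ge\frac14$, and therefore $D_j\ge1/(8b)\ge\sigma/4$.

Suppose now that $D_j<\sigma/4$. Then step $j$ is ordinary, and (3.11) gives

$$\sigma|f_{j+1}|\le|r_j|\le\frac\sigma4(1+|f_j|+|f_{j+1}|)+\frac\sigma4.$$

Thus $3|f_{j+1}|\le2+|f_j|$, and we have shown that

$$D_j<\sigma/4\quad\Longrightarrow\quad|f_{j+1}|\le\max\{1,|f_j|\}.\tag{3.12}$$

*Step 3. The $D_j$ control the increments of the residual.* If $j\ge1$ and steps $j-1$ and $j$ are both ordinary, then

$$K_jv_j=r_{j-1}-r_j-P(\xi_{j-1}v_{j-1}^T)f_j.$$

We have $|K_jv_j|\ge\sigma|v_j|$, $d_j-d_{j-1}=O(\beta h)$, and $\|P(\xi_{j-1}v_{j-1}^T)\|\le D_{j-1}+O(\beta|v_{j-1}|)$. With (3.11), these give

$$|v_j|=O(D_j+D_{j-1}+\beta|v_j|+\beta|v_{j-1}|+\beta h).$$

The same bound holds if one of the two steps is special, because then $D_j+D_{j-1}\ge\sigma/4$ and $v_j=O(1)$. Square, sum, and absorb the terms $\beta^2|v_j|^2$ on the left. Since $v_0=O(1)$, we obtain

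$$\sum_{j\le k}|v_j|^2=O\Big(1+\sum_{j\le k}D_j^2\Big)=O(1+W_{k+1}^2).\tag{3.13}$$

*Step 4. The corrected error has bounded deterioration.* Let $\hat Z_j=Z_j+\Delta_j$. Subtracting the two lines of (3.6) gives $p_{j+1}=p_j+\zeta_j+O(\beta h)$. Together with (3.3) and (3.5), this yields

$$Z_{j+1}=\hat Z_j-[H_{j+1}-H_j,\,0]+O(\beta h).\tag{3.14}$$

The secant equation (2.2), with (3.6) and (3.10), gives $(K_{j+1}-H_{j+1})v_j+p_{j+1}=O(h)$. Hence $Z_{j+1}\bar v_j=O(\beta|v_j|+h)$, and by (3.14) the same is true of $\hat Z_j\bar v_j$.

The square block of $\hat Z_j$ lies in $\mathbf S$, so $\langle\hat Z_j,\Delta_j\rangle=\zeta_j^T\hat Z_j\bar v_j$. As $|\zeta_j|\le D_j$,

$$\|Z_j\|^2=\|\hat Z_j\|^2-2\zeta_j^T\hat Z_j\bar v_j+D_j^2\ge\|\hat Z_j\|^2+\tfrac12D_j^2-2|\hat Z_j\bar v_j|^2.$$

It follows that $W_{j+1}\le(W_j^2+\alpha_j)^{1/2}+\gamma_j$, with nonnegative

$$\alpha_j=O(\beta^2|v_j|^2+h^2),\qquad \gamma_j=\|H_{j+1}-H_j\|+O(\beta h).$$

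Iterating gives $W_{k+1}\le(W_0^2+\sum\alpha_j)^{1/2}+\sum\gamma_j$. By (3.13) and $h\le\beta$,

$$W_{k+1}\le\Theta+\int_0^{\lambda_{k+1}}\|H'\|\,d\lambda+O(\beta^{1/2}+\beta W_{k+1}).$$

For small $\beta$ the last term can be absorbed, and

$$W_{k+1}\le\Theta+\int_0^{\lambda_{k+1}}\|H'\|\,d\lambda+O(\beta^{1/2})\le V.\tag{3.15}$$

We can now close the induction. By (3.15), at most $\ell$ indices $j\le k$ have $D_j\ge\sigma/4$. Then (3.9) and (3.12) give $|f_{k+1}|\le\Gamma^\ell=R$, which proves (3.7) for $k+1$.

Thus there are at most $\ell$ special steps, $\mathcal E_\infty\le aR\delta$, and (3.2) follows from (3.15). Moreover $|f_{j+1}|=O(D_j+\beta)$ at every step. This follows from (3.11) at an ordinary step and from $D_j\ge\sigma/4$ at a special one. Hence $\sum|f_j|^2=O(1+N\beta^2)$, and $\mathcal E_2=O(\delta h^{1/2}+\delta\beta)$. This is the second bound in (3.1). □

When the Jacobian varies only moderately, the safeguard can be dropped.

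COROLLARY 3.3. *Suppose in addition that $\int_0^\lambda\|H'\|<1/|J(\lambda)|$ for all $\lambda\in[0,1]$. Then there are $\omega$ and $c$ such that the unmodified iteration (1.2), from an exact start, satisfies (3.1) whenever $\omega h\le\epsilon\le1$.*

*Proof.* Take $\Theta=0$, and choose $\sigma\le\sigma_0$ smaller than the least gap between the two sides of the assumed inequality. The least singular value of $K_k$ is at least $1/|J(\lambda_k)|-\|K_k-H_k\|$. By (3.2), this exceeds $\sigma$ once $\omega$ is large enough, so no special step occurs. □

## 4. An order barrier.

We now fix a sequence of weights $\epsilon_N>0$, one for each step size $h=1/N$. In the inverse case we assume $\epsilon_N\le1$. In the direct case we assume $\epsilon_N\to\epsilon_*\in[0,\infty]$, and if $\epsilon_*=0$ we also assume that $\Phi(\phi'(\lambda))$ is nonsingular for all $\lambda$. For the first Broyden and Powell symmetric Broyden updates, the last condition says only that $\phi'$ does not vanish.

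By (1.1) and Lemma 2.1, the direct update has the form

$$B_{k+1}=B_k+U_N(s_k/h)\,\frac{F_{k+1}}h,\qquad U_N(\tau)f=P\big((\Phi(\tau)+\epsilon_N^2I)^{-1}f\,\tau^T\big).\tag{4.1}$$

On a neighborhood of $\phi'([0,1])$, the maps $U_N$ are bounded and Lipschitz uniformly in $N$, and they converge uniformly to a limit $U$. Define the *limit matrix* $B(\lambda)$ by the linear equation

$$B'=-U(\phi')(B\phi''),\qquad B(0)=J(0).\tag{4.2}$$

In the inverse case, define $B(\lambda)\equiv J(0)$. Lemma A.1 shows that the matrices stay near this limit whenever the errors are small.

The limit matrix depends on $F$ only through $J(0)$ and the shape of the branch. For example, take the first Broyden update with $\epsilon_*=1$. The rows of $[B,-B\phi']$ are then normal to the curve $(\phi(\lambda),\lambda)$ and have tangential derivatives, so they are relatively parallel fields in the sense of Bishop [4].

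Equation (2.3) suggests the following definition. Let $\mathcal D$ be the set of $\mu\in\mathbf C$ for which both roots of

$$z^2=(1-\mu)(2z-1)\tag{4.3}$$

satisfy $|z|\le1$. This set is compact. At a boundary point some root has $|z|=1$, and with $t=|z-1|^2\le4$ we have $|\mu|=t/\sqrt{1+2t}\le4/3$. Thus $\mathcal D$ lies in the disk $|\mu|\le4/3$.

DEFINITION 4.1. The problem is *unstable* for the given update and weights if, for some $\lambda_*\in(0,1)$, $B(\lambda_*)$ is nonsingular and $B(\lambda_*)^{-1}J(\lambda_*)$ has an eigenvalue outside $\mathcal D$.

Many problems are unstable for all weights.

PROPOSITION 4.2. (i) *Suppose that $\phi'$ does not vanish and that, for some $\lambda$,*

$$\frac{\det J(\lambda)}{\det J(0)}\,\min\Big\{1,\frac{|\phi'(\lambda)|}{|\phi'(0)|}\Big\}>\Big(\frac43\Big)^n.\tag{4.4}$$

*Then the problem is unstable for the first Broyden update with every $\epsilon_*$, and for the inverse updates.*

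(ii) *Consider any direct update with $\mathbf A=\mathbf S$ and with $\Phi(\phi')$ everywhere nonsingular. For all large $\kappa$, the problem $e^{\kappa\lambda}F(x,\lambda)=0$ is unstable for every $\epsilon_*$.*

*Proof.* (i) For $\epsilon_*<\infty$, equation (4.2) reads $B'=-B\phi''\phi'^T/(|\phi'|^2+\epsilon_*^2)$. By Liouville's formula, $(|\phi'|^2+\epsilon_*^2)^{1/2}\det B$ is constant. In the remaining cases $B$ itself is constant. So $\det(B^{-1}J)$ is always at least the left side of (4.4), and some eigenvalue has modulus greater than $4/3$.

(ii) Here $U(\phi')$ is bounded uniformly in $\epsilon_*$. Hence there is a $\lambda_*\in(0,1)$ with $|B(\lambda_*)^{-1}J(\lambda_*)-I|\le\frac12$ for all $\epsilon_*$. The factor $e^{\kappa\lambda}$ leaves $B$ unchanged and multiplies $J(\lambda_*)$ by $e^{\kappa\lambda_*}$. □

Instability alone cannot force a large error, because a straight branch is followed exactly. We show that such exceptions are rare. For $g\in C^\infty([0,1],\mathbf R^n)$, let

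$$F^g(x,\lambda)=F(x-g(\lambda),\lambda).$$

This problem has the branch $\phi^g=\phi+g$ and the same $J$. We use "almost every" in the sense of Hunt, Sauer, and Yorke [13]: the exceptions lie in a Borel set all of whose translates are null for some compactly supported probability measure. Such a set has empty interior.

THEOREM 4.3. *Let the weights be as above, and let the problem be unstable. There is an $\eta>0$ such that, for almost every $g$ with $\|g\|_{C^2}<\eta$, the iteration for $F^g$ from an exact start satisfies, for all sufficiently large $N$,*

$$\mathcal E_2>\eta\,h^{3/2}\quad\text{(direct case)},\qquad \mathcal E_2>\eta\,\epsilon_Nh^{3/2}\quad\text{(inverse case)}.$$

*The second bound holds for (1.2), and also for Algorithm 3.1 with any fixed $\sigma<1/|J(0)|$.*

*Remark.* Every sequence of weights has a subsequence that converges in $[0,\infty]$, and the proof applies along it. So under the hypotheses of Proposition 4.2(i), no prescribed rule for $\epsilon$ typically gives the first Broyden update an order above $3/2$.

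*Proof.* Put $\delta=h$ in the direct case and $\delta=\epsilon_Nh$ in the inverse case. Let $\mathbf Q_N$ be the Borel set of those $g$ with $\|g\|_{C^2}<\eta$ for which (1.1) or (1.2) is well defined and

$$\sum_{k=1}^N|e_k|^2\le\eta^2\delta^2.\tag{4.5}$$

We must show that almost every $g$ lies in only finitely many $\mathbf Q_N$. This also covers Algorithm 3.1, because by Lemma A.1 a run satisfying (4.5) has no special steps.

Choose a smooth $\chi$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=t$ for $t\ge1$. For a unit vector $w$, set

$$g_N(\lambda)=e^{-\sqrt N}\chi(N\lambda-\lfloor N\lambda_*\rfloor)\,w.\tag{4.6}$$

Lemma A.2 provides $w$, $\eta$, and $\varrho>1$ such that, for large $N$,

$$g\in\mathbf Q_N\ \text{ and }\ g+\alpha g_N\in\mathbf Q_N\quad\Longrightarrow\quad|\alpha|\le c\,e^{\sqrt N}\varrho^{-\eta N}.\tag{4.7}$$

Let $\alpha_1,\alpha_2,\dots$ be independent and uniform on $[0,1]$. The series $\sum\alpha_ig_i$ converges in every $C^r$ norm, uniformly in the coefficients. Its distribution therefore has compact support in $C^\infty$.

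Fix any $g$ and condition on all coefficients except $\alpha_N$. By (4.7), the probability that $g+\sum\alpha_ig_i\in\mathbf Q_N$ is at most $c\,e^{\sqrt N}\varrho^{-\eta N}$. These bounds are summable. By the Borel–Cantelli lemma, every translate of $\limsup\mathbf Q_N$ is null. □

Together the two theorems give the exact order of the inverse iteration. In particular, the unscaled inverse updates typically have order $3/2$ on unstable problems, so the rescaling is needed.

COROLLARY 4.4. *Let the problem be unstable for the inverse update, with $\phi''\not\equiv0$. Let $0<\sigma\le\sigma_0$ and $\epsilon=h^\theta$, where $0\le\theta<1$. For almost every $g$ that is sufficiently small in $C^2$, and all large $N$, the error $\mathcal E_2$ of Algorithm 3.1 for $F^g$ from an exact start lies between two positive multiples of $h^{\min\{2,\,3/2+\theta\}}$.*

*Proof.* The number $\sigma_0$ does not depend on $g$ and is less than $1/|J(0)|$. Theorems 3.2 and 4.3 give everything except the lower bound of order $h^2$. The $K_k$ are bounded, and (2.3) holds at all but boundedly many steps. At those steps

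$$h^2|(\phi^g)''(\lambda_k)|=O(|e_{k+1}|+|e_k|+|e_{k-1}|+h^3).$$

Square and sum, noting that $(\phi^g)''\not\equiv0$ for small $g$. □

## 5. An example.

In the maximum norm the gap can be a full order. The next example involves no safeguard and no exceptional set, and the weight may be tuned to the problem. Take $n=1$ and

$$F(x,\lambda)=J(\lambda)\big(x-\lambda-(\lambda-\tfrac12)_+^4\big),\tag{5.1}$$

where $t_+=\max\{t,0\}$ and $J$ is smooth and nondecreasing, with $J(0)=1$ and $J=9/5$ on $[\frac12,1]$.

PROPOSITION 5.1. *There are $\omega$ and $c$ such that the following hold for (5.1), from an exact start, for all sufficiently large even $N$.*

(i) *The first Broyden iteration (1.1), (1.3) has $\mathcal E_\infty>h/200$, and hence $\mathcal E_2>h^{3/2}/200$, for every $\epsilon>0$.*

(ii) *The second Broyden iteration (1.2), (1.4) has $\epsilon h/200<\mathcal E_\infty\le c\,\epsilon h$ for every $\epsilon\in[\omega h,1]$.*

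*Proof.* Since $H\ge5/9$, we have $\int_0^\lambda|H'|=1-H(\lambda)<H(\lambda)$. Corollary 3.3 gives the upper bound in (ii), and we may take $\omega\ge1$.

For the lower bounds, let $\delta=h$ in (i) and $\delta=\epsilon h$ in (ii), and suppose that $\mathcal E_\infty\le\delta/200$. Then $f_k=F_k/\delta$ satisfies $|f_k|\le0.009$. Writing $B_k=1/K_k$ in (ii), we have

$$|B_{k+1}-B_k|\le2|f_{k+1}|\qquad\text{whenever }|B_k|\le2.\tag{5.2}$$

Indeed, in (i) the increment is $f_{k+1}\tau/(\tau^2+\epsilon^2)$ with $\tau=s_k/h\ge0.99$. In (ii), $K_{k+1}=K_k\big(1-f_{k+1}v/(1+v^2)\big)$ with $v=f_{k+1}-f_k$.

For $k\le N/2$ the iterates are exact and $B_k=1$. Put $e_{N/2+j}=-h^4w_j$. Then $w_{-1}=w_0=0$, and (2.3) becomes

$$w_{j+1}=\nu_j(2w_j-w_{j-1})+q_j,\qquad \nu_j=1-\frac9{5B_{N/2+j}},\tag{5.3}$$

where $q_0=1$ and $q_j=12j^2+2$ for $j\ge1$.

Fix $j$ and let $N\to\infty$. Since $h^4/\delta\le h^2$, induction with (5.2) shows that $B_{N/2+j}\to1$ and $w_j\to w_j^\circ$, uniformly in $\epsilon$. Here $w^\circ$ solves (5.3) with $\nu_j=-4/5$, so

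$$\sum_jw_j^\circ t^j=\frac{t(1+t)(1+10t+t^2)}{(1-t)^3(1+2t)(1-2t/5)}.$$

The pole at $t=-\frac12$ does not cancel. Hence $w_j^\circ/(-2)^j$ has a nonzero limit. We can therefore fix $j_0$ such that $q_{j+1}\le\frac54q_j$ for $j\ge j_0$ and such that, for large $N$, we have $|B_{N/2+j_0}-1|\le0.01$ and

$$w_jw_{j-1}<0,\qquad |w_j|\ge50q_j\tag{5.4}$$

at $j=j_0$.

Suppose that (5.4) holds at some $j\ge j_0$, and that $|w_i|\ge\frac54|w_{i-1}|$ for $j_0<i\le j$. Summing a geometric series in (5.2) gives $|B_{N/2+j}-1|\le0.01+2\cdot5\cdot0.009=0.1$. Thus $\nu_j\le-7/11$. By (5.3), $w_{j+1}$ has the sign opposite to $w_j$, and

$$|w_{j+1}|\ge\Big(\frac{14}{11}-\frac1{50}\Big)|w_j|\ge\frac54|w_j|.$$

So the supposition passes to $j+1$. It follows that $|e_N|\ge h^4(5/4)^{N/2-j_0}$, which contradicts $\mathcal E_\infty\le\delta/200$ for large $N$. □

Our analysis does not cover turning points, or updates of DFP and BFGS type, whose norms vary from step to step. We also do not know whether the safeguard can typically be omitted when the hypothesis of Corollary 3.3 fails.

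## Appendix.

We prove the two lemmas used for Theorem 4.3, in the notation of its proof. Here $e_k=x_k-\phi^g_k$ and $f_k=F_k/\delta$. Constants in $O(\cdot)$ are independent of $\eta$, $N$, and $g$. We take $\eta$ small, and then $N$ so large that $h\le\eta$ and, in the direct case, $\sup|U_N-U|\le\eta$. By (2.1), a run satisfying (4.5) has $\sum|f_k|^2=O(\eta^2)$.

LEMMA A.1. *If $\|g\|_{C^2}<\eta$ and (4.5) holds, then $\|B_k-B(\lambda_k)\|=O(\eta)$ for $k<N$, where $B_k=K_k^{-1}$ in the inverse case. Such a run of Algorithm 3.1, with $\sigma<1/|J(0)|$ fixed, has no special steps.*

*Proof.* In the inverse case, (3.3) gives $\|K_{k+1}-K_k\|\le|K_k|\,|f_{k+1}|\,|f_{k+1}-f_k|$ at an ordinary step. So $K_k=H(0)+O(\eta^2)$ as long as all earlier steps are ordinary. For small $\eta$, step $k$ is then ordinary too.

In the direct case, write $s_k/h=\pi_k+t_k$, where

$$\pi_k=(\phi^g_{k+1}-\phi^g_k)/h,\qquad t_k=(e_{k+1}-e_k)/h.$$

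Then $\sum|t_k|^2=O(\eta^2)$, $\pi_k=\phi_k'+O(\eta)$, and $\pi_k-\pi_{k-1}=h\phi_k''+O(\eta h)$. Let $m_k=B_k\pi_k+C_k$. By (1.1), $m_k=-f_k-B_kt_k$. By (1.1) and (2.2),

$$(B_j-B_{j-1})(\pi_{j-1}+t_{j-1})+C_j-C_{j-1}=f_j.$$

This can be rewritten as

$$f_j=m_j-m_{j-1}-B_j(\pi_j-\pi_{j-1})+(B_j-B_{j-1})t_{j-1}.$$

Substitute this in (4.1), using $B_j-B_{j-1}=O(|f_j|)$ and the Lipschitz bound on $U_N$:

$$B_j-B_{j-1}=U_N(\pi_{j-1})\big(m_j-m_{j-1}-B_j(\pi_j-\pi_{j-1})\big)+O(|f_j||t_{j-1}|).\tag{A.1}$$

Assume inductively that $\|B_j-B(\lambda_j)\|\le1$ for $j<k$. Then $B_j=O(1)$ and $m_j=O(\eta)$ for $j\le k$. Sum (A.1) over $1\le j\le k$. Consecutive values of $U_N(\pi_j)$ differ by $O(h)$, so summation by parts shows that the terms in $m_j-m_{j-1}$ contribute $O(\eta)$. The remainders contribute $O(\eta^2)$. Therefore

$$B_k=J(0)-h\sum_{j=1}^kU(\phi_j')(B_j\phi_j'')+O(\eta).$$

By (4.2), the values $B(\lambda_j)$ satisfy the same relation with remainder $O(h)$. The discrete Gronwall inequality gives $B_k-B(\lambda_k)=O(\eta)$, which also closes the induction. □

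LEMMA A.2. *If the problem is unstable, then there are a unit vector $w$ and a $\varrho>1$ such that (4.7) holds for every sufficiently small $\eta$ and all large $N$.*

*Proof.* Let $M=B(\lambda_*)^{-1}J(\lambda_*)$ and

$$T=\begin{bmatrix}2(I-M)&-(I-M)\\ I&0\end{bmatrix}.$$

For each eigenvalue $\mu$ of $M$, the roots of (4.3) are eigenvalues of $T$. Split $\mathbf R^{2n}=\mathbf X^+\oplus\mathbf X^-$ into the invariant subspaces belonging to the eigenvalues of modulus greater than 1 and at most 1. Instability gives $\mathbf X^+\ne\{0\}$. Choose $1<\varrho_1<\varrho<\varrho_2$ and norms $|\cdot|_*\ge|\cdot|$ on the two subspaces such that $|Tz|_*\ge\varrho_2|z|_*$ on $\mathbf X^+$ and $|Tz|_*\le\varrho_1|z|_*$ on $\mathbf X^-$.

The vectors $(w,0)$ and $T(w,0)$, for $w\in\mathbf R^n$, span $\mathbf R^{2n}$. So we can choose a unit vector $w$ with $(w,0)\notin\mathbf X^-$.

Let $g$ and $\tilde g=g+\alpha g_N$ lie in $\mathbf Q_N$, with $\alpha\ne0$, and mark the second run by tildes. Let $G_k$ denote $B_k$ in the direct case and $K_k$ in the inverse case. Set $k_0=\lfloor N\lambda_*\rfloor$ and

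$$z_k=\delta^{-1}(\tilde e_k-e_k,\ \tilde e_{k-1}-e_{k-1}),\qquad \psi_k=\|\tilde G_k-G_k\|,\qquad \gamma=|\alpha|e^{-\sqrt N}/\delta.$$

The two problems agree for $\lambda\le\lambda_{k_0}$. Hence the two runs have the same $G_{k_0}$ and the same $x_{k_0+1}$, and

$$z_{k_0+1}=\pm\gamma(w,0),\qquad \psi_{k_0+1}=O(\gamma).\tag{A.2}$$

Consider $k_0<k\le k_0+\eta N$. The second difference of $g_N$ vanishes at these grid points, so the last term of (2.3) is the same for both runs. The residual $F(\phi_k+e_k,\lambda_k)$ is also the same function of the error in both, and

$$\tilde f_k-f_k=\big(J(\lambda_*)+O(\eta)\big)(\tilde e_k-e_k)/\delta.$$

By Lemma A.1, $K_k$ and $\tilde K_k$ equal $B(\lambda_*)^{-1}+O(\eta)$. Subtracting the two copies of (2.3), and using that all scaled residuals are $O(\eta)$, we obtain

$$z_{k+1}=Tz_k+O(\eta)(|z_k|+\psi_k).\tag{A.3}$$

By (4.1) or (3.3), $G_{k+1}-G_k$ is linear in $f_{k+1}$. Its coefficient is a bounded Lipschitz function of $s_k/h$ in the direct case, and of $(K_k,f_{k+1}-f_k)$ in the inverse case. These arguments differ between the runs by $O(|z_{k+1}|+\psi_k+\gamma)$. With (A.3), this gives a constant $c_1$ such that

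$$\psi_{k+1}\le\psi_k+c_1|z_k|+O(\eta)(\psi_k+\gamma).\tag{A.4}$$

Fix $\kappa>0$ with $\kappa c_1\le\min\{1,\varrho-\varrho_1\}$. Write $z_k=z_k^++z_k^-$ according to the splitting, and put

$$X_k=|z_k^+|_*,\qquad Y_k=|z_k^-|_*+\kappa\psi_k+\gamma.$$

From (A.3) and (A.4),

$$X_{k+1}\ge\varrho_2X_k-O(\eta)(X_k+Y_k),\qquad Y_{k+1}\le\varrho Y_k+X_k+O(\eta)(X_k+Y_k).$$

By (A.2), $X_{k_0+1}$ is a fixed positive multiple of $\gamma$, and $Y_{k_0+1}=O(\gamma)$. So there is a $Q$, independent of $\eta$, with $Y_{k_0+1}\le QX_{k_0+1}$ and $\varrho Q+1<\varrho_2Q$. For small $\eta$, the inequality $Y_k\le QX_k$ then implies both $Y_{k+1}\le QX_{k+1}$ and $X_{k+1}\ge\varrho X_k$.

Thus $X_k$ grows by a factor of at least $\varrho$ at each of $\lfloor\eta N\rfloor$ steps. By (4.5) it remains $O(\eta)$. Hence $\gamma=O(\varrho^{-\eta N})$, and (4.7) follows because $\delta\le1$. □
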